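\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\zopt}{\widehat{z}^{\,\mathrm{opt}}}
\newcommand{\zapp}{\widehat{z}^{\,\mathrm{app}}}
\newcommand{\MARG}{\operatorname{MARG}}
\newcommand{\REL}{\operatorname{REL}}

\title{\bf Prediction with inconsistent estimates in Markov random fields:
A one-variable proof of the performance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one convex relaxation is used twice, first to fit a Markov
random field and then to denoise a new observation. Wainwright (2006)
bounded the excess mean-squared error of this procedure over the Bayes
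optimum. We give an elementary proof of his bound, with the same constant.
Given the observation, the excess error is the increment of a real function
on $[0,1]$, and the bound comes from one application of the scalar mean value
theorem. The only preparation is a short lemma, which takes the place of
Danskin's theorem and the theory of Legendre pairs. The proof also closes a
gap in the original argument. One more line gives a quadratic form of the
bound, which has the exact order at low signal-to-noise ratio for mixtures
with equal variances.
\end{abstract}

{\footnotesize\noindent{\bf Keywords:} Markov random field; convex
surrogate; moment matching; prediction error; Gaussian mixture; mean value
theorem.}

\section{Introduction}

Markov random fields describe dependent data through local interactions,
but their likelihoods and marginals involve sums over exponentially many
configurations. Variational methods replace these sums by tractable
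optimization problems. When the problem is convex, as for the
tree-reweighted approximation~\cite{WJW05}, its value serves as a surrogate
for the log partition function, and its solution as a vector of approximate
marginals.

The surrogate can also be substituted into the likelihood. The resulting
estimator is generally inconsistent. Nevertheless, approximate inference in
the fitted model returns the marginals of the training distribution exactly,
a property known as pseudo-moment matching~\cite{WJW03}.

\subsection{Overview}

Wainwright~\cite{W06} asked how much of this cancellation survives when the
fitted model is conditioned on a noisy observation; see also the conference
and journal versions~\cite{W05,W06J}. His main theorem bounds the excess
prediction error in terms of the size of the evidence and a constant $L$,
which measures the mismatch between the true and surrogate Hessians. In
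later work, Heinemann and Globerson~\cite{HG11} showed that moment matching
can fail for the non-convex Bethe approximation. London, Huang and
Getoor~\cite{LHG15} bounded the error of learned marginals through the
modulus of strong convexity. Other authors train the output of approximate
inference directly~\cite{D08,LG20}. These works address different
questions, and we know of no earlier proof of the prediction bound other
than Wainwright's.

That proof ends with a short calculation, but it draws on a good deal of
convex analysis. Danskin's theorem identifies the gradient of the surrogate,
the theory of Legendre pairs supplies the fitted parameter, and the inverse
relation between conjugate Hessians shows that $L$ is finite. The exact and
approximate marginal vectors are then expanded separately, a step that needs
repair (see Section~\ref{SecDisc}).

Our approach is to interpolate the loss itself. We write the squared
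distance between the two predictors as a product, freeze one factor, and
turn on the evidence gradually in the other. This produces a real function
that starts at zero, ends at the loss, and has its slope controlled by $L$.
The use of moment matching and of the orthogonality of the Bayes predictor
is due to Wainwright. Pairing a vector function with a fixed vector is the
textbook device behind the mean value inequality~\cite[Theorem~5.19]{R76}.

Section~\ref{SecBack} fixes notation, and Section~\ref{SecJoint} proves the
one lemma that we need. Section~\ref{SecBound} states and proves the bound,
and Section~\ref{SecDisc} compares the two arguments. The appendices, which
the proof does not use, treat the finiteness of $L$ and a misprint in the
original formulas.

\section{Background and problem statement}
\label{SecBack}

\subsection{Binary Markov random fields}

Let $G=(V,E)$ be a graph with $N$ vertices, and put $d=N+|E|$. For
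$x\in\{0,1\}^N$, let $\phi(x)\in\R^d$ have coordinates $x_s$ for $s\in V$
and $x_sx_t$ for $(s,t)\in E$. Define
\[
p(x;\theta)=\exp\{\ip{\theta}{\phi(x)}-A(\theta)\},\qquad
A(\theta)=\log\sum_x \exp\ip{\theta}{\phi(x)}.
\]
Differentiating the finite sum gives
$\nabla A(\theta)=\mu(\theta):=\E_\theta[\phi(X)]$ and
$\nabla^2A(\theta)=\operatorname{cov}_\theta\{\phi(X)\}$. We write
$\theta^*$ for the true parameter and $\mu^*=\mu(\theta^*)$. Throughout,
$\|\cdot\|$ is the Euclidean norm.

The marginal polytope $\MARG(G)$ is the convex hull of the points $\phi(x)$.
These points affinely span $\R^d$, because the monomials $1,x_s,x_sx_t$ are
linearly independent. Since $\mu^*$ gives positive weight to each of them,
it lies in the interior of $\MARG(G)$.

\subsection{Convex surrogates}

Let $\REL(G)\supseteq\MARG(G)$ be a compact convex set of
\emph{pseudomarginals}. As in~\cite{W06}, their vertex coordinates lie in
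$[0,1]$. Let $B^*:\REL(G)\to\R\cup\{+\infty\}$ be an approximation to the
negative entropy. We require it to be lower semicontinuous, strictly convex
on its domain, and finite and differentiable on the interior of $\MARG(G)$.
The associated surrogate is
\begin{equation}
\label{EqSur}
B(\theta):=\max_{\tau\in\REL(G)}\{\ip{\theta}{\tau}-B^*(\tau)\}.
\end{equation}
By compactness and strict convexity there is exactly one maximizer, which we
denote by $\tau(\theta)$.

\section{Joint estimation and prediction using surrogates}
\label{SecJoint}

The joint method uses $B$ in place of $A$ for fitting, and $\tau(\cdot)$ in
place of $\mu(\cdot)$ for prediction. The theorem concerns infinite training
data, for which the surrogate likelihood is
$\ell_B(\theta):=\ip{\theta}{\mu^*}-B(\theta)$.

\begin{lemma}
\label{LemMatch}
(a) The function $\ell_B$ has a unique maximizer $\est$, and this is the
unique solution of $\tau(\est)=\mu^*$.
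(b) Wherever $B$ is differentiable, $\nabla B(\theta)=\tau(\theta)$.
\end{lemma}

\begin{proof}
Definition~\eqref{EqSur} says that
\begin{equation}
\label{EqGap}
\Psi(\theta,\tau):=B(\theta)+B^*(\tau)-\ip{\theta}{\tau}\ \ge\ 0,
\qquad\text{with equality if and only if }\tau=\tau(\theta).
\end{equation}
(a) The interior point $\mu^*$ minimizes the convex function
$\Psi(\theta,\cdot)$ exactly when $\theta=\nabla B^*(\mu^*)$. This value of
$\theta$ is therefore the only solution of $\tau(\theta)=\mu^*$, and the
only maximizer of $\ell_B=B^*(\mu^*)-\Psi(\cdot,\mu^*)$.

\noindent (b) The function $\Psi(\cdot,\tau(\theta))$ is minimized at
$\theta$, so its gradient vanishes there.
\end{proof}

Inequality~\eqref{EqGap} is the familiar Fenchel--Young inequality. The
lemma shows that $\est$ is the parameter used in~\cite{W06}, where it is
specified by $\nabla B(\est)=\mu^*$.

\section{Performance bounds}
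\label{SecBound}

\subsection{Problem set-up}

\paragraph{Observation model:}
Draw labels $X\sim p(\cdot\,;\theta^*)$. Given $X$, draw the signals $Z_s$
independently, with $Z_s\sim N(\nu_j,\sigma_j^2)$ when $X_s=j$, where
$\sigma_j>0$. We observe
\[
Y_s=\alpha Z_s+\sqrt{1-\alpha^2}\,W_s .
\]
Here $W$ is an independent standard Gaussian vector, and $\alpha\in[0,1]$
sets the signal-to-noise ratio (SNR). Given $X_s=j$, the variable $Y_s$ has
mean $\alpha\nu_j$, variance $u_j:=\alpha^2\sigma_j^2+1-\alpha^2$, and
covariance $\alpha\sigma_j^2$ with $Z_s$. Hence\footnote{In~\cite{W06} this
conditional mean is printed with $y_s-\nu_j$ in place of $y_s-\alpha\nu_j$.
The factor $\alpha$ is needed for $\zopt$ to be the Bayes predictor, and
Appendix~\ref{AppMisprint} shows that the bound can fail without it.}
\begin{equation}
\label{EqG}
g_j(y_s):=\E[Z_s\mid X_s=j,\,Y_s=y_s]
=\nu_j+\frac{\alpha\sigma_j^2}{u_j}\,(y_s-\alpha\nu_j).
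\end{equation}
By Bayes' rule, the law of $X$ given $Y=y$ is
$p(\cdot\,;\theta^*+\gamma(y))$, where $\gamma(y)$ vanishes on the edges and
\[
\gamma_s(y):=\log\frac{p(y_s\mid X_s=1)}{p(y_s\mid X_s=0)}
=\frac12\Big\{\log\frac{u_0}{u_1}+\frac{(y_s-\alpha\nu_0)^2}{u_0}
-\frac{(y_s-\alpha\nu_1)^2}{u_1}\Big\}.
\]

\paragraph{Optimal and approximate prediction:}
Write $\gamma=\gamma(Y)$ and $D_s:=g_1(Y_s)-g_0(Y_s)$. Averaging~\eqref{EqG}
over the posterior gives the Bayes predictor $\zopt=\E[Z\mid Y]$. The joint
method uses the fitted pseudomarginals as weights instead:
\begin{equation}
\label{EqPred}
\zopt_s=g_0(Y_s)+D_s\,\mu_s(\theta^*+\gamma),\qquad
\zapp_s=g_0(Y_s)+D_s\,\tau_s(\est+\gamma).
\end{equation}
Both are square integrable, since $g_0$ and $g_1$ are affine. The quantity
of interest is
\[
\Delta R:=\frac1N\,\E\|\zapp-Z\|^2-\frac1N\,\E\|\zopt-Z\|^2 .
\]

\subsection{Bound on performance loss}

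With $\sigma_{\max}$ denoting the largest singular value, set
\begin{equation}
\label{EqL}
L:=\sup_{\delta\in\R^d}\sigma_{\max}
\big(\nabla^2A(\theta^*+\delta)-\nabla^2B(\est+\delta)\big),
\qquad
\kappa:=\min\Big(1,\ \frac{L\|\gamma\|}{\sqrt N}\Big).
\end{equation}
This is the constant $L$ of~\cite{W06}. Its definition presupposes that $B$
is twice differentiable, as we do until Section~\ref{SecExt}. It is finite
whenever $B^*$ is strongly convex (Appendix~\ref{AppFinite}). If it is
infinite, we use the convention $\infty\cdot0=0$.

\begin{theorem}
\label{ThmMain}
For every $\theta^*\in\R^d$ and $\alpha\in[0,1]$,
\begin{equation}
\label{EqMain}
\Delta R\ \le\ \E\Bigg\{\min\Big(1,\ \frac{L\|\gamma(Y)\|}{\sqrt N}\Big)
\sqrt{\frac{\sum_{s\in V}|g_1(Y_s)-g_0(Y_s)|^4}{N}}\Bigg\}.
\end{equation}
In addition,
\begin{equation}
\label{EqQuad}
\Delta R\ \le\ \E\big\{\kappa^2\max_{s\in V}D_s^2\big\}.
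\end{equation}
\end{theorem}

Inequality~\eqref{EqMain} is Theorem~1 of~\cite{W06}. One special case shows
what~\eqref{EqQuad} adds.

\paragraph{Equal variances:}
If $\sigma_0=\sigma_1$, then $u_0=u_1=u$, and every $D_s$ equals the
constant $D=(1-\alpha^2)(\nu_1-\nu_0)/u$. The two bounds become
$D^2\,\E[\kappa]$ and $D^2\,\E[\kappa^2]$, so the second is the stronger.
Given $X_s$, we have $\gamma_s\sim N(\pm q/2,\,q)$ with
$q=\alpha^2(\nu_1-\nu_0)^2/u$. Thus~\eqref{EqQuad} implies
\begin{equation}
\label{EqClosed}
\Delta R\le D^2\min\big\{1,\ L^2(q+q^2/4)\big\}.
\end{equation}
For finite $L$ this is $O(\alpha^2)$ as $\alpha\to0$,
whereas~\eqref{EqMain} gives $O(\alpha)$.

\subsection{Proof of Theorem~\ref{ThmMain}}

Let $r:=\zapp-\zopt$. Since $r$ is a function of $Y$ and
$\E[\zopt-Z\mid Y]=0$, we have $N\Delta R=\E\|r\|^2$.

Fix $Y$. Define $v\in\R^d$ by $v_s:=D_sr_s$ on the vertices and $v_{st}:=0$
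on the edges, and consider
\[
f(\lambda):=\ip{v}{\tau(\est+\lambda\gamma)-\mu(\theta^*+\lambda\gamma)}.
\]
Then $f(0)=0$ by Lemma~\ref{LemMatch}(a), and $f(1)=\|r\|^2$
by~\eqref{EqPred}. As $\tau=\nabla B$ and $\mu=\nabla A$, the mean value
theorem gives a $\lambda\in(0,1)$ with
\begin{equation}
\label{EqMVT}
\|r\|^2=f'(\lambda)
=\ip{v}{[\nabla^2B(\est+\lambda\gamma)
-\nabla^2A(\theta^*+\lambda\gamma)]\,\gamma}
\le L\|\gamma\|\,\|v\|.
\end{equation}
Both predictions at $s$ lie between $g_0(Y_s)$ and $g_1(Y_s)$, so
$|r_s|\le|D_s|$. Hence also $\|r\|^2\le\sum_s|v_s|\le\sqrt N\|v\|$, which
together with~\eqref{EqMVT} yields
\begin{equation}
\label{EqKey}
\frac{\|r\|^2}{N}\ \le\ \kappa\,\sqrt{\frac{\sum_sD_s^2r_s^2}{N}} .
\end{equation}
Bounding $r_s^2$ by $D_s^2$ on the right and taking expectations
proves~\eqref{EqMain}. Bounding $D_s^2$ by its maximum instead gives
$\|r\|^2/N\le\kappa^2\max_sD_s^2$, which proves~\eqref{EqQuad}. \qed

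\subsection{Extensions}
\label{SecExt}

\paragraph{Non-smooth surrogates:}
If $B$ has no Hessian, let $L$ be the Lipschitz constant of the map
$\delta\mapsto\tau(\est+\delta)-\mu(\theta^*+\delta)$. Then
$f(1)-f(0)\le L\|\gamma\|\|v\|$ by the Cauchy--Schwarz inequality, and the
rest of the proof is unchanged.

\paragraph{More mixture components:}
For labels in $\{0,\dots,m-1\}$, take as statistics the indicators of the
nonzero labels and their products along edges. Require the pseudomarginals
at each vertex to define a probability vector, and let $\gamma_{s;j}$ be the
log likelihood ratio of label $j$ to label $0$. Put
\[
D_s:=\Big(\sum_{j<k}[g_j(Y_s)-g_k(Y_s)]^2\Big)^{1/2},\qquad
v_{s;j}:=[g_j(Y_s)-g_0(Y_s)]\,r_s .
\]
Again $f(0)=0$ and $f(1)=\|r\|^2$. Moreover $\|v\|^2\le\sum_sD_s^2r_s^2$,
and $|r_s|\le D_s$ because both predictions are averages of the $g_j(Y_s)$.
So~\eqref{EqKey} holds, and both bounds follow with $D_s$ in place of
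$|g_1(Y_s)-g_0(Y_s)|$.

\paragraph{Sharpness at low SNR:}
Suppose that the variances are equal and $L<\infty$. Let $M$ be the
$V\times V$ block of $\nabla^2B(\est)-\nabla^2A(\theta^*)$. As
$\alpha\to0$, we have $\gamma_s/\alpha\to(\nu_1-\nu_0)W_s$ and
$D\to\nu_1-\nu_0$, so $r/\alpha\to(\nu_1-\nu_0)^2MW$. By~\eqref{EqMVT},
$\|r\|/\alpha\le|D|L\|\gamma\|/\alpha$, which is at most a constant times
$1+\|Z\|+\|W\|$. Dominated convergence gives
\[
\lim_{\alpha\to0}\frac{\Delta R}{\alpha^2}
=\frac{(\nu_1-\nu_0)^4}{N}\operatorname{trace}(M^2).
\]
The order $\alpha^2$ in~\eqref{EqClosed} is therefore exact whenever
$M\ne0$ and $\nu_0\ne\nu_1$.

\section{Discussion}
\label{SecDisc}

We have derived Wainwright's bound from the definition of the surrogate,
using the vanishing of a gradient at a minimum, the orthogonality of
conditional expectation, the scalar mean value theorem and the
Cauchy--Schwarz inequality. The argument never asks whether $\nabla B$ is
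one-to-one or onto, and it uses neither strict convexity of $B$ nor second
derivatives of $B^*$.

Working with one real function also removes a difficulty. The proof in the
arXiv version~\cite{W06}, to which all our comparisons refer, applies a mean
value \emph{equality} to each of the vector maps $\tau$ and $\mu$. Such an
equality is not available for vector maps in general. It also leads to the
matrix $\nabla^2B(\est+s\gamma)-\nabla^2A(\theta^*+t\gamma)$ with two
unrelated points $s,t\in[0,1]$, while $L$ controls this matrix only for
$s=t$. That step can be mended by applying the vector mean value inequality
to the difference of the two maps. In~\eqref{EqMVT} the issue does not
arise, since there is only one intermediate point.

Finally, \eqref{EqMVT} involves only the vertex block of the Hessian
mismatch, along the segment from $0$ to $\gamma$. Estimating this smaller
quantity on particular graphs may give more informative bounds than the
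global constant $L$ does.

\appendix

\section{Finiteness of the constant}
\label{AppFinite}

The following argument is standard; see Nesterov~\cite[Theorem~1]{N05}, and
London et al.~\cite{LHG15} for the role of such stability in variational
inference.

\begin{proposition}
\label{PropFinite}
If $B^*-\frac c2\|\cdot\|^2$ is convex for some $c>0$, then
$L\le 1/c+d/4$. This holds both for the constant in~\eqref{EqL} and for its
non-smooth version.
\end{proposition}

\begin{proof}
For $0<\lambda<1$, inequality~\eqref{EqGap} and strong convexity give
\[
0\le\Psi\big(\theta,(1-\lambda)\tau(\theta)+\lambda\tau\big)
\le\lambda\Psi(\theta,\tau)
-\tfrac c2\lambda(1-\lambda)\|\tau-\tau(\theta)\|^2 .
\]
Dividing by $\lambda$ and letting $\lambda\to0$ shows that
$\Psi(\theta,\tau)\ge\frac c2\|\tau-\tau(\theta)\|^2$. Consequently
\[
c\|\tau(\theta)-\tau(\eta)\|^2
\le\Psi(\theta,\tau(\eta))+\Psi(\eta,\tau(\theta))
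=\ip{\theta-\eta}{\tau(\theta)-\tau(\eta)},
\]
so $\tau(\cdot)$ is $(1/c)$-Lipschitz. The Jacobian of $\mu(\cdot)$ is the
covariance matrix of $d$ indicator variables, whose norm is at most its
trace and hence at most $d/4$. Adding the two bounds proves the claim.
\end{proof}

\paragraph{Tree-reweighted surrogate:}
We check the hypothesis for the main example of~\cite{W06}, where it is
obtained from a decomposition of the Hessian. Here $\REL(G)$ consists of the
vectors $\tau$ that define a probability table on every vertex and edge, and
$B^*=-\sum_T\rho(T)H_T$. The weights $\rho$ form a distribution on spanning
trees under which every edge has probability at least $\rho_{\min}>0$. The
tree entropy $H_T(\tau)$ is the entropy of a root plus the conditional
entropy of each other vertex given its parent.

By the chain rule, $H_T(\tau)$ is the largest entropy of a law with
$\E[\phi_a(X)]=\tau_a$ for all $2N-1$ vertices and edges $a$ of $T$; the
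Markov chain on $T$ attains it. Fix one such $a$, and let $h$ be the binary
entropy function. Then $H_T(\tau)-h(\tau_a)$ is the largest value of
$H(X\mid\phi_a(X))$ over the same laws. It is concave in $\tau$, because
conditional entropy is concave in the law and the constraints are linear.
Since $h''\le-4$, the function $H_T(\tau)+2\tau_a^2$ is concave as well.
Averaging over $a$ and then over $T$ shows that
Proposition~\ref{PropFinite} applies with $c=4\rho_{\min}/(2N-1)$.

\section{Form of the component predictors}
\label{AppMisprint}

We show that~\eqref{EqMain} can fail if $y_s-\alpha\nu_j$ is replaced by
$y_s-\nu_j$ in~\eqref{EqG}. Take $N=1$, $\theta^*>0$, $0<\alpha<1$,
$\sigma_0=\sigma_1=1$ and $(\nu_0,\nu_1)=(b,b+1)$. Let
$B^*=-h/\varepsilon$ on $[0,1]$. Then $\mu(\cdot)$ is the logistic function,
$\tau(\theta)=\mu(\varepsilon\theta)$ and $\est=\theta^*/\varepsilon$. The
two weights in~\eqref{EqPred} differ by
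$e=\mu(\theta^*+\varepsilon\gamma)-\mu(\theta^*+\gamma)$. The posterior
probability $\mu(\theta^*+\gamma)$ has mean $\mu^*$, and
$\E[\gamma]=\alpha^2(\mu^*-\frac12)>0$. Hence
$\E[e]=\varepsilon\mu'(\theta^*)\E[\gamma]+o(\varepsilon)$, and we may fix
$\varepsilon>0$ with $\E[e]>0$.

With the altered formula, $g_1-g_0=1-\alpha$, so the right side
of~\eqref{EqMain} is at most $(1-\alpha)^2$. Moving $\nu_0$ from $0$ to $b$
shifts $Z$ by $b$ and $Y$ by $\alpha b$. This leaves $\gamma$ and $e$
unchanged, and shifts both prediction errors by $-\alpha(1-\alpha)b$. The
difference of the mean-squared errors therefore changes by
$-2\alpha(1-\alpha)^2\,b\,\E[e]$, which tends to $+\infty$ as
$b\to-\infty$.

\begin{thebibliography}{99}

\bibitem{D08} J.~Domke. Learning convex inference of marginals. In
\emph{Uncertainty in Artificial Intelligence}, 2008. arXiv:1206.3247.

\bibitem{HG11} U.~Heinemann and A.~Globerson. What cannot be learned with
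Bethe approximations. In \emph{Uncertainty in Artificial Intelligence},
2011. arXiv:1202.3731.

\bibitem{LG20} M.~L\'azaro-Gredilla, W.~Lehrach, N.~Gothoskar, G.~Zhou,
A.~Dedieu and D.~George. Query training: Learning a worse model to infer
better marginals in undirected graphical models with hidden variables.
arXiv:2006.06803, 2020.

\bibitem{LHG15} B.~London, B.~Huang and L.~Getoor. The benefits of learning
with strongly convex approximate inference. In \emph{International
Conference on Machine Learning}, PMLR 37:410--418, 2015.

\bibitem{N05} Yu.~Nesterov. Smooth minimization of non-smooth functions.
\emph{Mathematical Programming}, 103:127--152, 2005.

\bibitem{R76} W.~Rudin. \emph{Principles of Mathematical Analysis}.
McGraw-Hill, third edition, 1976.

\bibitem{W05} M.~J. Wainwright. Estimating the ``wrong'' Markov random
field: Benefits in the computation-limited setting. In \emph{Advances in
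Neural Information Processing Systems 18}, 2005.

\bibitem{W06} M.~J. Wainwright. Inconsistent parameter estimation in Markov
random fields: Benefits in the computation-limited setting. Technical Report
690, Department of Statistics, UC Berkeley, 2006. arXiv:cs/0602092.

\bibitem{W06J} M.~J. Wainwright. Estimating the ``wrong'' graphical model:
Benefits in the computation-limited setting. \emph{Journal of Machine
Learning Research}, 7:1829--1859, 2006.

\bibitem{WJW03} M.~J. Wainwright, T.~S. Jaakkola and A.~S. Willsky.
Tree-reweighted belief propagation algorithms and approximate ML estimation
by pseudo-moment matching. In \emph{Artificial Intelligence and Statistics},
2003.

\bibitem{WJW05} M.~J. Wainwright, T.~S. Jaakkola and A.~S. Willsky. A new
class of upper bounds on the log partition function. \emph{IEEE Transactions
on Information Theory}, 51:2313--2335, 2005.

\end{thebibliography}

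\end{document}
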